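# Distributed Regression Learning with Arbitrarily Slowly Mixing Inputs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The known learning rates of distributed kernel ridge regression with strongly mixing samples deteriorate as the mixing slows down. This paper asks whether the predictions really become worse at a typical input, or only on a small set of inputs. For conditionally centered noise with bounded covariance, the minimax rate in probability at a random test point is determined for every decay of the α-mixing coefficients. If the regularity index satisfies $\beta\le 1/2$, the rate is that of i.i.d. sampling, however slow the mixing. If $\beta>1/2$, one explicit additional term appears, and the rate is still polynomial. The plain average of local estimators attains these rates when the data subsets are equally spaced in time. With consecutive blocks it may converge only logarithmically. The proof rests on a lower bound for all the local sampling operators at once, which needs no mixing rate.

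## 1. INTRODUCTION

Regularized least squares in a reproducing kernel Hilbert space is a standard method of regression learning. Let $X$ be a compact metric space and $K$ a Mercer kernel on it, normalized by $K(x,x)\le1$. Write $H_K$ for its Hilbert space and $K_x=K(x,\cdot)$. The samples $(x_i,y_i)$, $1\le i\le N$, have a common unknown distribution $\rho$ on $X\times\mathbb R$ with marginal $\rho_X$. The target is the regression function $f_\rho(x)=E(y\mid x)$. The optimal rates for independent samples are given in [4].

For time series, independence is usually replaced by strong mixing. For two σ-fields put
$$\alpha(\mathcal J,\mathcal D)=\sup_{A\in\mathcal J,\,B\in\mathcal D}|P(A\cap B)-P(A)P(B)|.$$
The coefficients of a sequence $(\zeta_i)$ are $\alpha_i=\sup_k\alpha(\sigma(\zeta_l:l\le k),\sigma(\zeta_l:l\ge k+i))$. The sequence is strongly mixing if $\alpha_i\to0$. The coefficients do not increase on passing to an equally spaced subsequence or to functions of consecutive blocks.

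Distributed learning [17] divides $\{1,\dots,N\}$ into $m$ sets $D_j$ of size $n=N/m$ and computes
$$f_j=\arg\min_{f\in H_K}\Big\{\frac1n\sum_{i\in D_j}(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\},\qquad \bar f=\frac1m\sum_{j=1}^m f_j .\tag{1}$$
Zheng, Sun and Pang [18], building on [13], bounded the $K$-norm error of (1) for strongly mixing samples, treating the $D_j$ as consecutive blocks. For $\alpha_i=O(i^{-t})$ their exponents tend to zero with $t$. Sun and Lin [14] obtained almost the i.i.d. rates when the mixing is fast enough. Consistency under polynomial mixing was studied in [12].

Another line of work [9, 11, 19] shows that a lower bound on the empirical norm is often all that is needed from the inputs, and that idea is used here. In [19] it gives i.i.d.-like rates for martingale difference noise, under hypercontractivity and a quantitative dependence condition. The matrix Bernstein inequality of [3] also gives such lower bounds, under geometric absolute regularity.

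A slow rate in norm does not say where the error is located. The purpose of this paper is to find the price of slow mixing at a typical input, and to decide whether (1) pays more than that price. The answer depends on the partition. Unless stated otherwise the subsets are **equally spaced**:
$$D_j=\{j,\ j+m,\ \dots,\ j+(n-1)m\}.\tag{2}$$

Section 2 states the assumptions and results, and Section 3 contains the lemmas. The error bound is proved in Section 4. Section 5 derives the rates and proves that they are optimal.

## 2. ASSUMPTIONS AND MAIN RESULTS

Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, let $L_Kf=\int f(x)K_x\,d\rho_X$, and let $\mathcal N(\lambda)=\operatorname{tr}(L_K(L_K+\lambda I)^{-1})$. The symbol $\preceq$ denotes the order of self-adjoint operators. The assumptions are as follows.

- **(A1)** The sequence $(x_i)$ is stationary with $\alpha_i\le a_i$. Here $(a_i)$ is any fixed nonincreasing sequence in $[0,1]$ tending to zero.
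- **(A2)** Given $x_1,\dots,x_N$, the vector of noises $e_i=y_i-f_\rho(x_i)$ has mean zero and covariance matrix $\preceq I$.
- **(A3)** $f_\rho=L_K^\beta u_\rho$ with $\|u_\rho\|_\rho\le1$ and $0<\beta\le1$.
- **(A4)** $\mathcal N(\lambda)\le Q\lambda^{-p}$ for all $\lambda>0$, where $0<p\le1$ and $Q\ge2$.

Condition (A4) always holds with $p=1$. The centering in (A2) is also what underlies the computation of $Ef_j$ in [18, Section 4]. The mixing enters the rates only through
$$\delta_N=\frac{T_N}N,\qquad T_N=\min\{T\ge1:\ a_T\le T/N\}.$$
Note that $1/N\le\delta_N\le1$ and $\delta_N\to0$.

**Theorem 1.** Assume (A1)–(A3) and (2). Let $\theta,\varepsilon\in(0,1)$ and $R\ge1$. There is $n_0$, depending only on $\theta,\varepsilon,R$ and $(a_i)$, such that the following holds whenever
$$n\ge n_0,\qquad m\le n^R,\qquad \mathcal N(\lambda)\le n^\theta .$$
There are a nonrandom set $G\subset X$ with $\rho_X(G)\ge1-\varepsilon$ and an event $\Omega$, determined by the inputs, with $P(\Omega)\ge1-\varepsilon$, on which
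$$\int_Gf^2d\rho_X\le25\Big(\frac1n\sum_{i\in D_j}f(x_i)^2+\lambda\|f\|_K^2\Big)\quad\text{for all } f\in H_K,\ j\le m.\tag{3}$$
Moreover, with an absolute constant $C$,
$$E\big[1_\Omega\|(\bar f-f_\rho)1_G\|_\rho\big]\le C\Big(\lambda^\beta+\sqrt{\frac{\mathcal N(\lambda)}N}+1_{\{\beta>1/2\}}\sqrt\lambda\,\Big(\delta_N+\frac1n\Big)^{\beta-\frac12}\Big).\tag{4}$$

Let $\mathcal P$ be the class of all spaces, kernels and sampling processes satisfying (A1)–(A4). Let $x\sim\rho_X$ be independent of the sample, and define
$$r_N^2=\begin{cases}N^{-\frac{2\beta}{2\beta+p}},&\beta\le\frac12,\\[2pt] \max\Big\{N^{-\frac{2\beta}{2\beta+p}},\ \delta_N^{\frac{p(2\beta-1)}{1+p}}N^{-\frac1{1+p}}\Big\},&\beta>\frac12 .\end{cases}$$

**Corollary 1.** Take $\lambda=(Nr_N^2)^{-1/p}$. Suppose that $m\le N^{-\gamma}r_N^{-2}$ for some fixed $\gamma\in(0,1)$. If $\beta>1/2$, suppose also that $m\le N^{1-1/(2\beta+p)}$. Then for every $M>0$,
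$$\limsup_{N\to\infty}\ \sup_{\mathcal P}\ P\big(|\bar f(x)-f_\rho(x)|>Mr_N\big)\le C\sqrt Q/M .$$

For $\beta\le1/2$, neither the rate nor the choice of $\lambda$ and $m$ involves the mixing coefficients. The next theorem shows that the rate is optimal, that the set $G$ cannot be omitted, and that (2) cannot be replaced by consecutive blocks.

**Theorem 2.** There is $c=c(\beta,p)>0$ such that the following hold for every $N$. In (a) and (b), $\hat f$ is any estimator using the whole sample and the kernel.

(a) $\sup_{\mathcal P}P(|\hat f(x)-f_\rho(x)|\ge c\,r_N)\ge1/100$.

(b) $\sup_{\mathcal P}P(\|\hat f-f_\rho\|_\rho\ge c\,\delta_N^\beta)\ge1/4$.

(c) If the $D_j$ are consecutive blocks and $ma_{2n}\ge1$, then for every $\lambda>0$,
$$\sup_{\mathcal P}P\big(|\bar f(x)-f_\rho(x)|\ge a_{2n}/32\big)\ge1/100 .$$

For example, let $a_i=1/\log(i+2)$, $\beta=1/2$, $p=1$ and $m\asymp N^{1/3}$. No estimator has a polynomial rate in norm. At a typical input, consecutive blocks give a worst-case error of order at least $1/\log N$. Equally spaced subsets give $N^{-1/4}$, as for independent samples.

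## 3. PRELIMINARY LEMMAS

**Lemma 3.1** ([5]). Let $\xi,\xi'$ be bounded random elements of a separable real Hilbert space, measurable with respect to $\mathcal D$ and $\mathcal J$ respectively. Then
$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le15\,\alpha(\mathcal J,\mathcal D)\|\xi\|_\infty\|\xi'\|_\infty .$$

**Lemma 3.2.** Under (A1) and (2), if $\xi:X\to H_K$ satisfies $\int\|\xi\|_K^2d\rho_X\le1$, then
$$E\Big\|\frac1n\sum_{i\in D_j}\xi(x_i)-E\xi\Big\|_K\le12\sqrt{\delta_N+1/n}.$$

Proof: Let $\xi_1,\dots,\xi_n$ be the summands and $(\mathcal F_i)$ their filtration, trivial for $i\le0$. Put $k=\lceil T_N/m\rceil$. The variables $\xi_i-E(\xi_i|\mathcal F_{i-k})$ are martingale differences along each residue class modulo $k$. Their average therefore has expected norm at most $\sqrt{k/n}\le\sqrt{\delta_N+1/n}$.

Next, $\alpha_{km}\le\delta_N$. Truncate $\xi_i$ at norm $B$ and apply Lemma 3.1, with $\xi'$ the direction of the centered conditional expectation of the truncated variable. This gives $E\|E(\xi_i|\mathcal F_{i-k})-E\xi\|_K\le15B\delta_N+2/B$. The minimum over $B$ is at most $11\sqrt{\delta_N}$. ∎

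In the rest of this section $(\zeta_i)$ is a stationary sequence with coefficients $\alpha_i$, and $A_i=A(\zeta_i)$ are real symmetric matrices. No constant depends on their size. The operator norm is $\|\cdot\|$ and the Schatten norm is $\|\cdot\|_q$.

A **trimming** of $A$ of length $\ell$ is a matrix
$$A'=\frac1\ell\sum_{i=1}^\ell w_iA_i,\qquad w_i=w_i(\zeta_1,\dots,\zeta_\ell)\in[0,1].$$
Its **loss** is $\ell^{-1}\sum_iE(1-w_i)$. Applying the same rule to consecutive blocks gives a new stationary sequence, which can be trimmed again. The result is a trimming of $A$ whose length is the product of the lengths and whose loss is at most the sum of the losses. If $A\succeq0$, then $A'\succeq0$ and $EA'\preceq EA$.

The first trimming reduces the norm of positive matrices.

**Lemma 3.3.** For even $q\ge4$ and $\varepsilon>0$ there is $\eta\in(0,1]$ with the following property. If $\alpha_1\le\eta$, $A\succeq0$, $\|A\|_q\le1$, $\ell=2^J$ and $\ell\|EA\|_q\le\eta$, then some trimming of length $\ell$ and loss at most $\varepsilon$ satisfies $\|A'\|_q\le\ell^{-1+3/q}$.

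Proof: Let $U,V\succeq0$ be identically distributed, with $\|U\|_q\le1$, $\|EU\|_q\le\eta$ and $\alpha(\sigma(U),\sigma(V))\le\eta$. Every mixed word in the expansion of $(U+V)^q$ contains $UV$ or $VU$. By Hölder's inequality,
$$\operatorname{tr}(U+V)^q\le2+2^q\|UV\|_{q/2}.$$
The Araki–Lieb–Thirring inequality [2] states that $\operatorname{tr}(VU^2V)^r\le\operatorname{tr}(U^{2r}V^{2r})$ for $r\ge1$. Let $\tilde U$ be an independent copy of $U$. Taking $r=q/4$ and using Lemma 3.1,
$$E\|UV\|_{q/2}^{q/2}\le E\operatorname{tr}(U^{q/2}\tilde U^{q/2})+15\eta\le E\operatorname{tr}(U\tilde U^{q-1})+15\eta\le16\eta .$$
The middle step applies $2(ab)^{q/2}\le ab^{q-1}+a^{q-1}b$ to the eigenvalues. Hence $P(\|U+V\|_q^q>4)\le2^q(16\eta)^{2/q}$. Choose $\eta$ so that this is at most $\varepsilon/q$.

Define $U_I$ on the dyadic subintervals of $\{1,\dots,\ell\}$, starting from $U_{\{i\}}=A_i$. If the halves of $I$ carry $U$ and $V$, call $I$ good when $\|U+V\|_q^q\le4$. Set $U_I=4^{-1/q}(U+V)$ if $I$ is good, and $U_I=(U+V)/2$ otherwise. Then $\|U_I\|_q\le1$ and $0\preceq U_I\preceq\sum_{i\in I}A_i$, so $\|EU_I\|_q\le\eta$. Thus each interval is bad with probability at most $\varepsilon/q$.

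Keep the indices lying in at most $J/q$ bad intervals, and give the others weight zero. By Markov's inequality the loss is at most $\varepsilon$. Each kept $A_i$ has coefficient at least $4^{-J/q}2^{-J/q}=\ell^{-3/q}$ in $U_{\{1,\dots,\ell\}}$, which proves the bound. ∎

The second trimming confines an average to a space of small dimension, up to a polynomially small error.

**Lemma 3.4.** For $q\ge2$ and $\varepsilon>0$ there are an integer $k\ge16$ and $\eta>0$ with the following property. If $\alpha_1\le\eta$, $\|A\|_q\le1$ and $\ell=k^J$, then some trimming of length $\ell$ and loss at most $\varepsilon$ always lies within $\|\cdot\|_q$-distance $2\ell^{-1/8}$ of a nonrandom linear space of symmetric matrices of dimension at most $J^2$.

Proof: Let $U,W$ be symmetric with $\|U\|_q\le1$ and $\|W\|_{q'}\le1$, where $q'=q/(q-1)$. Suppose $W$ is $\mathcal J$-measurable and $\alpha(\mathcal J,\sigma(U))\le\eta$. On the strip $0\le\operatorname{Re}z\le1$ put
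$$U_z=\operatorname{sgn}(U)|U|^{qz/2},\quad W_z=\operatorname{sgn}(W)|W|^{q'(1-z/2)},\quad F(z)=E\operatorname{tr}\big(W_z(U_z-EU_z)\big).$$
On $\operatorname{Re}z=0$ we have $|F|\le2$. On $\operatorname{Re}z=1$, Lemma 3.1 gives $|F|\le15\eta$, by viewing complex matrices as a real Hilbert space and rotating $W_z$ by a constant phase. Apply the three lines theorem at $z=2/q$ and take the supremum over $W$. This yields
$$E\|E(U|\mathcal J)-EU\|_q\le2(15\eta)^{2/q}.$$

Martingale differences in the Schatten class satisfy $E\|\sum d_i\|_q^2\le C_q^2\sum E\|d_i\|_q^2$ [10, 15]. So if $U_1,\dots,U_k$ lie in the unit ball and are computed by one rule from $k$ consecutive intervals, their mean $\bar U$ satisfies
$$E\|\bar U-E\bar U\|_q\le2C_qk^{-1/2}+2(15\eta)^{2/q}.$$
Put $\tau=k^{-1/4}$. Choose $k$ large and then $\eta$ small, so that
$$P(\|\bar U-E\bar U\|_q>\tau)\le\varepsilon/2.\tag{5}$$

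Now proceed up the $k$-adic tree of intervals. In an interval $I$ of length $k^j$, every index has a level $r\in\{0,\dots,j\}$. Let $S_I^r$ be $|I|^{-1}$ times the sum of the $A_i$ of level $r$. We construct nonrandom spaces $V_j$ and random $v_I^r\in V_j$ such that the block diagonal matrix
$$U_I=\bigoplus_{r=0}^j\tau^{-r}(S_I^r-v_I^r)$$
has $\|U_I\|_q\le1$. Initially all levels are zero and $V_0=\{0\}$.

For $I$ of length $k^{j+1}$, let $\bar U$ be the mean of the matrices of its children. Let $V_{j+1}$ be spanned by $V_j$ and the $j+1$ diagonal blocks of $E\bar U$, which by stationarity does not depend on $I$.

- If $\|\bar U-E\bar U\|_q\le\tau$, raise all levels in $I$ by one and set $U_I=0\oplus\tau^{-1}(\bar U-E\bar U)$.
- Otherwise keep the levels and set $U_I=\bar U\oplus0$.

In both cases $U_I$ has the required form. Also $\dim V_J\le J^2$.

Keep the indices of final level at least $J/2$. By (5) and Markov's inequality the loss is at most $\varepsilon$. The distance of the trimming from $V_J$ is at most $\sum_{r\ge J/2}\tau^r\le2\ell^{-1/8}$. ∎

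The next lemma uses the familiar device of selecting a scale with a small entropy increment.

**Lemma 3.5.** Suppose $\zeta_i$ takes at most $d$ values and has law $\mu$. For $\nu\ge4$, the empirical law $\mu_\nu$ of $\zeta_1,\dots,\zeta_\nu$ satisfies
$$E|\mu_\nu-\mu|_1\le C\big(\alpha_1+\log d/\log\nu\big)^{1/2}+2\nu^{-1/2}.$$

Proof: Let $H_j\in[0,\log d]$ be the expected entropy of $\mu_{2^j}$, and let $J=\lfloor\frac12\log_2\nu\rfloor$. Some $j<J$ has $H_{j+1}-H_j\le(\log d)/J$. Let $\mu',\mu''$ be the empirical laws of two adjacent blocks of length $2^j$, and $\bar\mu$ their mean. Since $\mathrm{KL}(\mu'\|\bar\mu)\ge|\sqrt{\mu'}-\sqrt{\bar\mu}|_2^2$,
$$H_{j+1}-H_j=\tfrac12E\big[\mathrm{KL}(\mu'\|\bar\mu)+\mathrm{KL}(\mu''\|\bar\mu)\big]\ge\tfrac14E|\sqrt{\mu'}-\sqrt{\mu''}|_2^2 .$$
Let $\tilde\mu$ be an independent copy of $\mu'$. Lemma 3.1, applied to the unit vectors $\sqrt{\mu'}$ and $\sqrt{\mu''}$, gives
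$$E|\mu'-\mu|_1\le E|\mu'-\tilde\mu|_1\le2E|\sqrt{\mu'}-\sqrt{\tilde\mu}|_2\le2\big(4(\log d)/J+30\alpha_1\big)^{1/2}.$$
Finally, cut $\{1,\dots,\nu\}$ into blocks of length $2^j$ and a remainder shorter than $\sqrt\nu$. ∎

**Lemma 3.6.** Let $\theta,\varepsilon\in(0,1)$ and $R\ge1$. Suppose that $\alpha_i\le a_i$ and
$$A\succeq0,\qquad EA\preceq I,\qquad\|A\|\le n^\theta,\qquad\operatorname{tr}A\le n^R .$$
If $n$ exceeds a number depending only on $\theta,\varepsilon,R$ and $(a_i)$, then:

(a) some trimming of length $n$ and loss at most $\varepsilon$ satisfies $A'\preceq2I$;

(b) if also $A\preceq I$, then $E\|n^{-1}\sum_{i\le n}A_i-EA\|\le\varepsilon$.

Proof: It suffices to treat the case $\alpha_1\le\eta$, for some $\eta=\eta(\theta,\varepsilon,R)>0$. Indeed, one can split the indices into residue classes modulo a fixed large integer and apply that case to each class, with $(1+\theta)/2$ and $2R$ in place of $\theta$ and $R$. Both conclusions survive convex combination. It also suffices to bound the loss in (a) and the expectation in (b) by an absolute multiple of $\varepsilon$.

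Put $\gamma=(1-\theta)/4$ and fix an even $q\ge16(R+4)/\gamma$.

*Step 1.* We have $\|A\|_q\le n^{\theta+R/q}$ and $\|EA\|_q\le n^{R/q}$. Let $\eta_1$ be the constant of Lemma 3.3, and let $\ell_1\in[n^\theta,2n^\theta]$ be a power of two. Apply that lemma to $\eta_1A/(\ell_1n^{R/q})$. This gives a trimming $A^{(1)}$ of $A$ with
$$\|A^{(1)}\|_q\le n^{R/q}\ell_1^{3/q}/\eta_1\le n^{\gamma/16}.$$

*Step 2.* Apply Lemma 3.4 to $n^{-\gamma/16}A^{(1)}$ with a length in $[n^\gamma,kn^\gamma]$. This gives a trimming $A^{(2)}$ within $2n^{-\gamma/16}$ of a space $V$ of dimension $d\le(\log n)^2$. We may assume $d\ge1$.

*Step 3.* We choose coordinates as in Auerbach's lemma. Fix a basis $B_1,\dots,B_d$ of $V$ and unit vectors $v_1,\dots,v_d$ maximizing $|\det(\langle B_rv_s,v_s\rangle)_{r,s}|$. The maximum is positive, because quadratic forms separate symmetric matrices. Put $c(B)=(\langle Bv_s,v_s\rangle)_{s\le d}$. Cramer's rule gives $\|B\|\le|c(B)|_1$ on $V$. Hence for every symmetric $B$,
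$$\|B\|\le|c(B)|_1+(d+1)\operatorname{dist}(B,V),\tag{6}$$
with the distance in operator norm. Since $A^{(2)}\succeq0$ and $EA^{(2)}\preceq I$, we have $E|c(A^{(2)})|_1\le d$. So $A^{(3)}=A^{(2)}1\{|c(A^{(2)})|_1\le d/\varepsilon\}$ adds a loss of at most $\varepsilon$.

*Step 4.* Apply Lemma 3.4, with exponent $2$ and a length of order $(\log n)^{40}$, to $(\varepsilon/d)\operatorname{diag}c(A^{(3)})$. The same weights applied to $A^{(3)}$ give $A^{(4)}$, which is still within $2n^{-\gamma/16}$ of $V$.

The vector $c(A^{(4)})$ has $|\cdot|_1$-norm at most $d/\varepsilon$. In that norm it lies within $O(d^{3/2}(\log n)^{-5})=o(1)$ of a space of dimension $O((\log\log n)^2)$. By the volume bound for covering numbers, its range can be divided into $\exp O((\log\log n)^3)$ cells of diameter at most $\varepsilon/2$. By (6), two values of $A^{(4)}$ with the same cell differ by at most $\varepsilon$ in operator norm.

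*Step 5.* As a trimming of $A$, the matrix $A^{(4)}$ has loss at most $4\varepsilon$ and length $\ell\le n^{\theta+2\gamma}$. There are $\nu=\lfloor n/\ell\rfloor\ge n^\gamma$ complete blocks. Label each by its cell. The logarithm of the number of cells is $o(\log\nu)$. So Lemma 3.5 gives $E|\mu_\nu-\mu|_1\le\varepsilon$ for the labels, if $\eta$ is small and $n$ is large. Let $M_s\succeq0$ be the mean of $A^{(4)}$ given the label $s$.

For (a), give a block with label $s$ the weight $\min\{1,\mu(s)/\mu_\nu(s)\}$, and discard the incomplete block. The total loss is at most $5\varepsilon+1/\nu$, and
$$A'\preceq\sum_s\mu(s)(M_s+\varepsilon I)=EA^{(4)}+\varepsilon I\preceq2I .$$

For (b), all the matrices have norm at most one. The mean of the $\nu$ copies of $A^{(4)}$ is therefore within $\varepsilon+|\mu_\nu-\mu|_1$ of $EA^{(4)}$. Undoing the trimming in the mean and in the expectation costs at most $8\varepsilon$ on average. The incomplete block costs at most $2/\nu$. ∎

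## 4. ERROR BOUND FOR THE DISTRIBUTED LEARNING ALGORITHM

This section proves Theorem 1. For measurable $u:X\to[0,1]$ write
$$L_j=\frac1n\sum_{i\in D_j}K_{x_i}\otimes K_{x_i},\qquad L[u]=\int u(x)\,K_x\otimes K_x\,d\rho_X .$$

**Reduction to matrices.** By compactness, some orthogonal projection of finite rank moves each $K_x$ by at most $\lambda/4$. It changes each $K_x\otimes K_x$ by at most $\lambda/2$ and does not increase $\mathcal N(\lambda)$. So (3) follows once
$$L[1_G]\preceq16(L_j+\lambda I),\qquad j\le m,\tag{7}$$
is proved in finite dimension.

**A reference operator.** The sample may miss part of $\rho_X$, so $L_K+\lambda I$ is too large to serve for comparison. It is replaced by a fixed point similar to the robust scatter matrices of [8].

The parallel sum [1] of positive semidefinite matrices is defined by
$$\langle(A:B)h,h\rangle=\min_{h_1+h_2=h}\big(\langle Ah_1,h_1\rangle+\langle Bh_2,h_2\rangle\big).$$
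It is monotone in both arguments, is dominated by each, and satisfies $A:A=A/2$. For invertible $B$ it equals $A(A+B)^{-1}B$.

Let $b=\lceil n^{(1+\theta)/2}\rceil$ and $\nu=\lfloor n/b\rfloor$. For $k\le\nu$, let $S_{j,k}$ be the mean of $K_{x_i}\otimes K_{x_i}$ over the $k$-th group of $b$ successive elements of $D_j$. All these matrices have the law of $S=S_{1,1}$. Starting from $\lambda I$, the iteration $\Gamma\mapsto\lambda I+E(S:8\Gamma)$ increases and stays below $\lambda I+L_K$. Its limit satisfies
$$\Gamma=\lambda I+E(S:8\Gamma).\tag{8}$$

**Construction of $G$.** Put $\eta=\varepsilon/13$. Let $\mathcal U$ be the convex set of all $u:X\to[0,1]$ with $L[u]\preceq2\Gamma$. It contains a positive constant. As in proportionally fair allocation, choose $u\in\mathcal U$ for which $\int\log u\,d\rho_X$ is within $\eta$ of its supremum.

Since $L[u]+\lambda I\preceq3\Gamma$ and $L[u]\preceq L_K$,
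$$\int u(x)\langle\Gamma^{-1}K_x,K_x\rangle\,d\rho_X\le3\mathcal N(\lambda)\le3n^\theta .$$
The set $X_0$ where the integrand is at most $3n^\theta/\eta$ has measure at least $1-\eta$. Put $u'=\min\{1,2u\}$ and
$$A(x)=\tfrac14\,1_{X_0}(x)\,u'(x)\,\Gamma^{-1/2}(K_x\otimes K_x)\Gamma^{-1/2}.$$
Then $EA\preceq I$. For large $n$ we also have $\operatorname{tr}A\le b^{\theta'}$, with some $\theta'<1$ depending only on $\theta$.

Apply Lemma 3.6(a) to the $b$ inputs that form $S$. It gives weights $w_i$ of loss at most $\eta$ such that
$$S':=\frac1b\sum_iw_i\,1_{X_0}(x_i)u'(x_i)\,K_{x_i}\otimes K_{x_i}\preceq8\Gamma .$$
Also $S'\preceq S$. Hence $S:8\Gamma\succeq S'/2$, and (8) gives $ES'\preceq2\Gamma$. Now $ES'=L[su']$, where
$$s(x)=1_{X_0}(x)\,\frac1b\sum_iE(w_i\mid x_i=x),\qquad\int(1-s)\,d\rho_X\le2\eta .$$
Thus $su'$ belongs to $\mathcal U$, and so does $(u+su')/2$. Put $r=u'/u\in[1,2]$. The choice of $u$ gives
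$$\eta\ge\int\log\frac{1+sr}2\,d\rho_X\ge\int\log\frac{1+r}2\,d\rho_X-4\eta\ge\rho_X\{u\le\tfrac12\}\log\tfrac32-4\eta .$$
So $G=\{u>1/2\}$ satisfies
$$\rho_X(G)\ge1-\varepsilon,\qquad L[1_G]\preceq4\Gamma.\tag{9}$$

**Construction of $\Omega$.** Consider
$$W_k=\bigoplus_{j=1}^m\tfrac18\,\Gamma^{-1/2}(S_{j,k}:8\Gamma)\Gamma^{-1/2}.$$
By (2), $W_k$ is a fixed function of the $k$-th run of $mb$ consecutive inputs. This is the step that fails for consecutive blocks. Moreover $0\preceq W_k\preceq I$, and $\operatorname{tr}W_k\le\operatorname{rank}W_k\le mb$, which is bounded by a fixed power of $\nu$. By Lemma 3.6(b) and Markov's inequality, the event
$$\Omega=\Big\{\Big\|\frac1\nu\sum_{k\le\nu}W_k-EW_1\Big\|\le\frac1{16}\Big\}$$
has probability at least $1-\varepsilon$ for large $n$.

On $\Omega$, (8) gives $\nu^{-1}\sum_kS_{j,k}\succeq\Gamma/2-\lambda I$ for every $j$. Since $\nu b\ge n/2$, it follows that $L_j+\lambda I\succeq\Gamma/4$. Together with (9) this proves (7), and hence (3).

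**The noise term.** Return to $H_K$ and put $|f|_j=\|(L_j+\lambda I)^{1/2}f\|_K$. On $\Omega$ we have $\|f1_G\|_\rho\le5|f|_j$. Let $f_j^\circ$ be the local estimator computed from the labels $f_\rho(x_i)$, and $\bar f^\circ$ the average of these. Then
$$\bar f-\bar f^\circ=\frac1N\sum_j\sum_{i\in D_j}e_i(L_j+\lambda I)^{-1}K_{x_i}.$$
By (A2), (3) and the concavity of $B\mapsto\operatorname{tr}(B(B+\lambda I)^{-1})$,
$$E\big[1_\Omega\|(\bar f-\bar f^\circ)1_G\|_\rho^2\big]\le\frac{25n}{N^2}\sum_jE\operatorname{tr}\big(L_j(L_j+\lambda I)^{-1}\big)\le\frac{25\,\mathcal N(\lambda)}N.\tag{10}$$

**The bias for $\beta\le1/2$.** Let $g$ be the spectral projection of $f_\rho$ on the eigenvalues of $L_K$ that are at least $\lambda$. By (A3), $\|g-f_\rho\|_\rho^2+\lambda\|g\|_K^2\le\lambda^{2\beta}$. The noiseless objective in (1) exceeds its minimum at $g$ by exactly $|g-f_j^\circ|_j^2$. Hence $E|g-f_j^\circ|_j^2\le\lambda^{2\beta}$, and
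$$E\big[1_\Omega\|(f_j^\circ-f_\rho)1_G\|_\rho\big]\le6\lambda^\beta.\tag{11}$$

**The bias for $\beta>1/2$.** Here $f_\rho\in H_K$ and $|f_j^\circ-f_\rho|_j=\lambda\|(L_j+\lambda I)^{-1/2}f_\rho\|_K$. Split the spectrum at $\mu=\lambda+\delta_N+1/n$ to write
$$f_\rho=L_Kv+h,\qquad\|v\|_\rho\le\mu^{\beta-1},\qquad\|h\|_K\le\mu^{\beta-1/2}.$$
Put $v_j=n^{-1}\sum_{i\in D_j}v(x_i)K_{x_i}$. The Cauchy–Schwarz inequality gives $\|(L_j+\lambda I)^{-1/2}v_j\|_K^2\le n^{-1}\sum_{i\in D_j}v(x_i)^2$. Lemma 3.2 gives $E\|v_j-L_Kv\|_K\le12\mu^{\beta-1/2}$. Therefore
$$E|f_j^\circ-f_\rho|_j\le\lambda\mu^{\beta-1}+13\sqrt\lambda\,\mu^{\beta-1/2}\le14\Big(\lambda^\beta+\sqrt\lambda\,(\delta_N+1/n)^{\beta-1/2}\Big).\tag{12}$$

Average (11), or (12) combined with (3), over $j$, and add the square root of (10). This proves (4) and completes the proof of Theorem 1. ∎

## 5. LEARNING RATES AND DISCUSSIONS

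**Proof of Corollary 1.** The first condition on $m$ gives $n\ge N^\gamma\lambda^{-p}\ge N^\gamma$. So $m\le n^{1/\gamma}$, and $\mathcal N(\lambda)\le Qn^{1-\gamma}\le n^{1-\gamma/2}$ for large $N$. Thus Theorem 1 applies.

We have $\mathcal N(\lambda)/N\le Qr_N^2$. Also $\lambda\le N^{-1/(2\beta+p)}$, so $\lambda^{2\beta}\le r_N^2$. If $\beta>1/2$, then $\lambda\le(N\delta_N^{2\beta-1})^{-1/(1+p)}$ and $1/n\le N^{-1/(2\beta+p)}$. These give $\lambda\delta_N^{2\beta-1}\le r_N^2$ and $\lambda n^{1-2\beta}\le r_N^2$.

By (4) and Markov's inequality, the probability in question is at most $2\varepsilon+C\sqrt Q/M$ for large $N$, uniformly over $\mathcal P$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 2.** All three parts use the standard device of rare long excursions. Place a seed at each integer independently with probability $\pi$, and call time $i$ *marked* if $(i-T,i]$ contains a seed. Let $x_i$ be a function of the mark at time $i$ and of the $i$-th term of an independent i.i.d. sequence.

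Then $\alpha_i=0$ for $i\ge T$. Also $\alpha_i\le T\pi$ for all $i$. Indeed, erasing the seeds shared with the past makes the future independent of the past, and changes the future with probability at most $T\pi$.

For (a) and (b) take $T=T_N$ and $\pi=1/(4N)$. If $1\le i<T$, then $a_i\ge a_{T-1}>(T-1)/N\ge T\pi$, so (A1) holds. The probability $\delta$ of being marked lies in $[\delta_N/8,\delta_N/4]$. With probability at least $1/2$, none of the times $1,\dots,N$ is marked.

(a) Let $X=\{1,\dots,d\}\cup\{-1,1\}^d$ and $\lambda_0=d^{-1/p}$. Let $K$ be the inner product of the following features in $\mathbb R^d$. The point $k$ has $\sqrt{d\lambda_0}$ times the $k$-th unit vector, and a sign vector $\omega$ has $\omega/\sqrt d$.

In the model indexed by $\omega$, put $x_i=\omega$ at marked times, and otherwise draw $x_i$ uniformly from $\{1,\dots,d\}$. We also allow the version with no marks, where $\delta=0$. On $H_K$,
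$$L_K=(1-\delta)\lambda_0I+\delta K_\omega\otimes K_\omega,\qquad\mathcal N(\lambda)\le d(\lambda_0/\lambda)^p+\lambda^{-p}=2\lambda^{-p}.$$
The unit vector $K_\omega$ is an eigenvector with eigenvalue $\mu=(1-\delta)\lambda_0+\delta$. So $f_\rho=BK_\omega$ satisfies (A3) when $0<B\le\mu^{\beta-1/2}$. Its values are $f_\rho(k)=h\omega_k$, with $h=B\sqrt{\lambda_0}$. Use independent standard Gaussian noise, and make one of two choices.

- With no marks, take $d=\lceil N^{p/(2\beta+p)}\rceil$ and $B=\lambda_0^{\beta-1/2}$. Then $h^2\asymp N^{-2\beta/(2\beta+p)}$.
- With marks and $\beta>1/2$, take $B=\delta^{\beta-1/2}$ and $d=\lceil(B^2N)^{p/(1+p)}\rceil$. Since $B^2N\ge1/8$, we get $h^2\asymp\delta_N^{p(2\beta-1)/(1+p)}N^{-1/(1+p)}$.

In both cases $Nh^2\le d$, and in one of them $h\asymp r_N$.

Now apply Assouad's argument [16], with $\omega$ uniform. With probability at least $3/8$, no sample time is marked and the test point is some $k\le d$. Given this event and the other signs, the two laws of the data for $\omega_k=\pm1$ have Kullback–Leibler divergence $2Nh^2/d\le2$. By the Bretagnolle–Huber inequality [16], every test between them has average error at least $e^{-2}/4$. An estimate of $f_\rho(k)$ with error below $h$ determines $\omega_k$. So the error is at least $h$ with probability at least $3e^{-2}/32>1/100$.

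(b) Let $X=\{0,1\}$ and $K(x,x')=xx'$. Put $x_i=1$ exactly at marked times, and let $f_\rho(x)=\pm\delta^{\beta-1/2}x$, without noise. Both models lie in $\mathcal P$, and their targets are $2\delta^\beta$ apart in $L^2_{\rho_X}$. They give the same data when no sample time is marked, which proves the claim.

(c) Use the kernel of (b), with $T=2n$ and $\pi=a_{2n}/(4n)$. Put $x_i=0$ exactly at marked times and $y_i=x_i/2$. Then $\rho_X\{1\}\ge1/2$, and the model lies in $\mathcal P$. Always $0\le f_j(1)\le1/2$. If the $n$ times preceding $D_j$ contain a seed, then all of $D_j$ is marked and $f_j=0$.

The number $Z$ of such $j$ is binomial, with mean at least $ma_{2n}/8\ge1/8$. The Paley–Zygmund inequality gives $P(Z\ge EZ/2)\ge1/36$. On that event the error at $x=1$ is at least $Z/(2m)\ge a_{2n}/32$. Since $\rho_X\{1\}\ge1/2$, the claim follows. ∎

**Polynomial mixing.** If $a_i\asymp i^{-t}$, then $\delta_N\asymp N^{-t/(1+t)}$. For $\beta>1/2$ this gives
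$$r_N^2\asymp\begin{cases}N^{-\frac{2\beta}{2\beta+p}},&t\ge\frac1{2\beta+p-1},\\[3pt] N^{-\frac1{1+p}\left(1+\frac{p(2\beta-1)t}{1+t}\right)},&0<t<\frac1{2\beta+p-1}.\end{cases}$$
In the capacity independent setting $p=1$ of [18], the threshold is $t=1/(2\beta)$. Below it the exponent is $(1+2\beta t)/(2+2t)$, which stays above $1/2$. By Theorem 2(b), the exponent of any bound in norm must tend to zero with $t$. So sharpening the norm bounds of [13, 14, 18] could not give these rates.

**The number of machines.** For independent samples and $2\beta+p>1$, [7] allows $m\le N^s$ with $s<1-1/(2\beta+p)$, for the error in norm. Whenever $r_N$ is the i.i.d. rate, Corollary 1 covers that whole range for the error at a test point.

For $\beta\le1/2$ it allows every $s<2\beta/(2\beta+p)$, and this exponent is best possible. To see this, take the unmarked model of (a) without noise, with $d=4n$ and $h=d^{-\beta/p}$. Each $f_j$ vanishes at the unsampled points $k$, and $|f_j(k)|\le h$. Hence $\sum_k|\bar f(k)|\le nh$, and the error is at least $h/2\asymp n^{-\beta/p}$ at half of the points.

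**The noise condition.** Mixing of the pairs $(x_i,y_i)$ cannot replace (A2). Let $X$ be one point. Put $y_i=\omega\in\{-1,1\}$ at the marked times of (b), and $y_i=0$ otherwise. Then $f_\rho=\omega\delta$, and every estimator errs by at least $\delta$ with probability at least $1/4$ for one of the signs.

For $m=1$, Corollary 1 also holds for martingale difference noise, with $Q/p$ in place of $Q$. This covers nonlinear autoregression. Assume that $e_i$ has mean zero and variance at most one, given $x_i$ and the earlier samples. Only (10) needs a new proof, and the argument of [6] supplies it. Put $s_i=\sum_{l\le i}e_lK_{x_l}$ and $V_i=N\lambda I+\sum_{l\le i}K_{x_l}\otimes K_{x_l}$. At step $i$, the quantity $E\langle V_i^{-1}s_i,s_i\rangle$ increases by at most $E\langle V_i^{-1}K_{x_i},K_{x_i}\rangle\le E\log\det(V_{i-1}^{-1}V_i)$. Summing and using concavity,
$$E|f_1-f_1^\circ|_1^2\le\frac{\log\det(I+L_K/\lambda)}N=\frac1N\int_\lambda^\infty\frac{\mathcal N(z)}z\,dz\le\frac{Q\lambda^{-p}}{pN}.$$

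## 6. CONCLUSION

Under (A1)–(A4), the minimax rate at a typical input is $r_N$ for every decay of the mixing coefficients. Slow mixing spoils a set of inputs of vanishing measure and can remove the benefit of regularity beyond $\beta=1/2$, but it has no further effect on the rate. Plain averaging attains $r_N$ with equally spaced subsets and can miss it badly with consecutive blocks.

The upper bounds are asymptotic, and no attempt was made to optimize $n_0$ or the measure of $X\setminus G$. For $\beta>1/2$ the choice of $\lambda$ uses $\delta_N$. The kernels and processes in the lower bounds may depend on $N$.

## REFERENCES

[1] Anderson, W. N., and Trapp, G. E. 1975. Shorted operators II. SIAM Journal on Applied Mathematics, vol. 28, 60-71.

[2] Araki, H. 1990. On an inequality of Lieb and Thirring. Letters in Mathematical Physics, vol. 19, 167-170.

[3] Banna, M., Merlevède, F., and Youssef, P. 2015. Bernstein type inequality for a class of dependent random matrices. arXiv:1504.05834.

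[4] Caponnetto, A., and De Vito, E. 2007. Optimal rates for the regularized least-squares algorithm. Foundations of Computational Mathematics, vol. 7, 331-368.

[5] Dehling, H., and Philipp, W. 1982. Almost sure invariance principles for weakly dependent vector-valued random variables. Annals of Probability, vol. 10, 689-701.

[6] Lai, T. L., and Wei, C. Z. 1982. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics, vol. 10, 154-166.

[7] Lin, J., and Cevher, V. 2020. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. Journal of Machine Learning Research, vol. 21. arXiv:1801.07226.

[8] Maronna, R. A. 1976. Robust M-estimators of multivariate location and scatter. Annals of Statistics, vol. 4, 51-67.

[9] Mendelson, S. 2015. Learning without concentration. Journal of the ACM, vol. 62, no. 3.

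[10] Pisier, G. 1975. Martingales with values in uniformly convex spaces. Israel Journal of Mathematics, vol. 20, 326-350.

[11] Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. 2018. Learning without mixing: towards a sharp analysis of linear system identification. Conference on Learning Theory.

[12] Steinwart, I., Hush, D., and Scovel, C. 2009. Learning from dependent observations. Journal of Multivariate Analysis, vol. 100, 175-194.

[13] Sun, H. W., and Wu, Q. 2010. Regularized least square regression with dependent samples. Advances in Computational Mathematics, vol. 32, 175-189.

[14] Sun, Z., and Lin, S. B. 2022. Distributed learning with dependent samples. IEEE Transactions on Information Theory, vol. 68. arXiv:2002.03757.

[15] Tomczak-Jaegermann, N. 1974. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. Studia Mathematica, vol. 50, 163-182.

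[16] Tsybakov, A. B. 2009. Introduction to Nonparametric Estimation. Springer.

[17] Zhang, Y., Duchi, J., and Wainwright, M. 2015. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. Journal of Machine Learning Research, vol. 16, 3299-3340.

[18] Zheng, X., Sun, H., and Pang, M. 2019. Distributed regression learning with dependent samples. Journal of Physics: Conference Series, vol. 1213, 022002.

[19] Ziemann, I., and Tu, S. 2022. Learning with little mixing. Advances in Neural Information Processing Systems, vol. 35.
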